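\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Wid}{\mathrm{Width}}
\newcommand{\Miss}{\mathrm{Miss}}

\title{\bf Prediction Bands with No Excess Width over Arbitrary Classes,\\ and Their Optimal Coverage}
\author{Claude}
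\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A useful prediction band covers the response and is narrow on average. The UTOPIA method of Fan, Ge and Mukherjee minimizes the empirical width over a class of bands, and its main theorem bounds the excess width by a Rademacher complexity. We show that the excess width can be removed entirely. For every class, every distribution and every $\alpha\in[0,1)$, we construct a randomized band whose average squared width is, with high probability, at most that of the best member of the class with coverage $1-\alpha$. This needs no boundedness, moment or complexity assumption. We then determine the price in coverage. For classes of VC dimension $d$ it is of order $\sqrt{\alpha\gamma}+\gamma$, with $\gamma=(d/n)\log\{e/(\alpha\vee d/n)\}$, and no procedure can avoid the logarithm. For non-VC classes we use a random enlargement at many scales. With a known center, its price is optimal up to logarithms for every convex class bounded above and away from zero. For H\"older classes with entropy exponent $q$ the exact order is $n^{-1/(1+q)}+\sqrt{\alpha^{1-q}/n}$ if $q<1$ and $n^{-1/(1+q)}$ if $q>1$, with no density assumption. At $\alpha=0$, the case treated in the UTOPIA theorem, logarithmically many convex programs give the same width guarantee and nearly the same coverage.
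\end{abstract}

\section{Introduction}

Forecasts in medicine, economics and engineering are often reported as intervals, so that a decision maker can see how much is unknown. Coverage alone is easy to obtain by making an interval wide. The statistical problem is to obtain coverage with as little width as a given collection of models allows.

Fan, Ge and Mukherjee \cite{FGM} address this problem with UTOPIA. Given classes $\cM$ and $\cF$, it finds the band $\hat m\pm\hat f_{\rm pre}^{1/2}$ that covers all $n$ observations and has the smallest empirical mean of $\hat f_{\rm pre}$. Let $\OPT(\alpha)$ be the smallest value of $\E f(X)$ among the bands of the class with coverage $1-\alpha$, and let $\cG=\{f(x)-(y-m(x))^2:m\in\cM,f\in\cF\}$. Their main theorem \cite[Section 3.3.1]{FGM} assumes that $\cF$ is bounded by $B_\cF$. It gives, with probability at least $1-3e^{-t}$,
\begin{align}
\E[\hat f_{\rm pre}(X)\mid\cD]&\le\OPT(0)+4\cR_n(\cF)+4B_\cF\sqrt{t/(2n)},\label{eq:old1}\\
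\text{miscoverage}&\lesssim\sqrt{t/n}+\begin{cases}\sqrt{\mathrm{VC}(\cG)/n}&\text{for a VC class},\\ \cR_n(\cG)/\delta&\text{after $\delta$ is added to $\hat f_{\rm pre}$}.\end{cases}\label{eq:old2}
\end{align}
Here $\cR_n$ is the Rademacher complexity, and $\OPT(0)$ is written $\E f_0(X)+\Delta(\cM,\cF)$ in their paper. A later rescaling step reaches level $1-\alpha$, but its width is not compared with $\OPT(\alpha)$. We ask:
\begin{center}
\emph{Can a learned band be no wider than the best band in the class,\\ and how much coverage must it give up?}
\end{center}

Other work on covariate-dependent bands also has an estimation term in the width. Chen et al.\ \cite{Chen} obtain errors of order $\sqrt{d/n}$, up to logarithms, under envelope and density conditions. Bai et al.\ \cite{Bai} bound the errors in coverage and efficiency by two uniform deviations, extending work of Yang and Kuchibhotla \cite{YK}. Le Bars and Humbert \cite{LBH} bound the excess length when the quantiles are regular, and Ge et al.\ \cite{GMF} extend UTOPIA to domain shift. Without covariates the volume of a set is known, and guarantees with no additive volume term are available \cite{SN,Gao}. With covariates the average width is an unknown expectation, which may be impossible to estimate uniformly over the class. On the coverage side, scenario theory \cite{CG} gives miscoverage $O((k+t)/n)$ for a convex program with $k$ variables and a fixed objective. It does not address the estimation of that objective.

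Our construction borrows several ideas. The test covariate enters the width objective, as in Liang, Zhu and Barber \cite{LZB}. An empirical minimizer is corrected by a second candidate, as in Audibert's star estimator \cite{Aud} and the abstaining classifier of Bousquet and Zhivotovskiy \cite{BZ}. The resulting negative term absorbs the fluctuations, as in \cite{LRS}. High-probability bounds come from the suffix averaging and two-martingale argument of Aden-Ali et al.\ \cite{ACSZ}; see also \cite{DKY}. Trimming is a standard response to heavy tails \cite{LM}. Our contributions are the following.
\begin{enumerate}
\item Both error terms in \eqref{eq:old1} are removed, for every class and at every level $\alpha$. At the same time the VC bound in \eqref{eq:old2} improves to $(d\log(en/d)+t)/n$ (Theorem \ref{thm:main}).
\item For non-VC classes, the width guarantee holds even when the enlargement is counted, with a faster rate for coverage (Theorem \ref{thm:nonvc}).
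\item At $\alpha=0$ these results can be obtained from programs of UTOPIA's form, with a logarithmic loss in coverage and none in width (Theorem \ref{thm:convex}).
\item Lower bounds show that the VC rate is exact in $(n,d,\alpha,t)$, and that the non-VC rate is nearly optimal for each convex class separately (Theorem \ref{thm:lower} and Corollary \ref{cor:all}).
\end{enumerate}
A new estimator is needed for this. UTOPIA itself can have excess width of order $n^{-1/2}$ with only two candidates (Proposition \ref{prop:need}).

Section \ref{sec:method} describes the method and Section \ref{sec:theory} states its properties. Section \ref{sec:app} treats aggregation and nonparametric classes. The paper is theoretical, and all proofs are in the Appendix.

\section{Method}\label{sec:method}

We observe $n$ independent copies $\cD$ of $Z=(X,Y)\sim P$, with $Y\in\mathcal Y\subseteq\mathbb R$. Let $\cH$ be any family of pairs $h=(m,f)$ with $f\ge0$, for example $\cM\times\cF$. The pair represents the band $m(x)\pm\sqrt{f(x)}$. Put $g_h(x,y)=f(x)-(y-m(x))^2$, $\cG=\{g_h:h\in\cH\}$ and
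\[
\OPT(\alpha)=\inf\{\E f(X):h=(m,f)\in\cH,\ P(g_h<0)\le\alpha\},\qquad\inf\emptyset=\infty .
\]
A known center, or one fitted on independent data, is the case of a single $m$.

Our band $(\hat m,\hat f)$ at $x$ depends on the data and on a fresh random seed. Let $Q$ denote expectation over a new pair $(X,Y)$ and its seed, with the data and all randomness used in training held fixed. We study
\[
\Wid(\hat f)=Q\hat f,\qquad \Miss(\hat f)=Q\{(Y-\hat m)^2>\hat f\}.
\]

Fix $\alpha\in[0,1)$ and a confidence parameter $t\ge1$. Assume for convenience that $n=4N$, and split the data into $\cD_1,\cD_2,\cD_3$ of sizes $N,2N,N$. Write $P^{(1)}$ for the empirical measure of $\cD_1$. The points of $\cD_2$ are $Z_1,\dots,Z_{2N}$, and each receives an independent mark $U_i$, uniform on $[0,1]$. Set
\begin{equation}\label{eq:par}
\bar\alpha=\alpha\vee\frac1N,\quad \kappa=\frac{t+\log(1/\bar\alpha)}N,\quad \rho=\sqrt{\kappa(\alpha\vee\kappa)},\quad\theta=\frac\kappa\rho,\quad r=200\rho .
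\end{equation}
If $r>1/4$, we output $\hat m=\hat f=0$. Otherwise \textbf{Algorithm 1} has three steps.

\medskip\noindent\textbf{Step 1 [Screening]:}
Keep the bands in $\hat V=\{h\in\cH:P^{(1)}(g_h<0)\le\alpha+3\rho\}$. If $\hat V$ is empty, output the whole line.

\medskip\noindent\textbf{Step 2 [Selection at the test point]:}
Given $x$, draw a seed $(S,U,\zeta)$ with independent components: $S$ is uniform on $\{N+1,\dots,2N\}$, $U$ is uniform on $[0,1]$, and $\zeta$ is Bernoulli$(\theta)$. Form the list $(x_1,\dots,x_S)=(X_1,\dots,X_{S-1},x)$ and give $x$ the mark $U$. A \emph{candidate} is a band $(m,f)\in\hat V$ together with a set $I$ of at most $4Nr$ indices. At $x_i$ it has center $m(x_i)$ and squared half-width $w_i=f(x_i)\one\{i\notin I\}$. Choose two candidates, with vectors
\begin{equation}\label{eq:star}
a\in\arg\min_w\sum_{i\le S}w_i,\qquad a'\in\arg\min_w\sum_{i\le S}(a_i\wedge w_i).
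\end{equation}
Ties are broken by a fixed rule after the list has been sorted by marks. Thus the choice does not depend on which point is the test point. If $\zeta=1$ and $a'_S<a_S$, use the second candidate at $x$. Otherwise use the first. Call the result $(\hat m,\tilde f)$.

\medskip\noindent\textbf{Step 3 [Trimming]:}
Compute $(\tilde f,U)$ at the $N$ covariates of $\cD_3$, with independent seeds. Let $(\hat\tau,\hat u)$ be the $\lceil2Nr\rceil$-th largest of these pairs in lexicographic order. At the test point set $\hat f=0$ if $(\tilde f,U)$ exceeds $(\hat\tau,\hat u)$, and $\hat f=\tilde f$ otherwise.

\medskip
The algorithm does not use the complexity of $\cH$, nor the responses in $\cD_2$ and $\cD_3$. The reason for the second candidate is as follows. Two bands of similar average width are hard to rank only when each is much narrower than the other somewhere. In that case their pointwise minimum is much narrower than both. Using the minimum with probability $\theta$ pays for the ranking error and costs about $\theta\alpha$ in coverage.

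Algorithm 1 involves non-convex problems. For $\alpha=0$ there is a tractable alternative.

\medskip\noindent\textbf{Algorithm 2 [Convex version]:}
Let $b=\lceil C_1(t+\log n)\rceil$, $k=\lfloor N/b\rfloor$ and $r=C_2b/N$. The values $C_1=6000$ and $C_2=40000$ suffice; constants are not optimized in this paper. Let $\hat V_0=\{h:P^{(1)}(g_h<0)=0\}$. Treat the cases $r>1/4$ and $\hat V_0=\emptyset$ as before. Take $b$ disjoint blocks $(X_{j,1},\dots,X_{j,2k})$ from $\cD_2$. Given $x$, draw a mark $U$ and independent $S_1,\dots,S_b$ uniform on $\{k+1,\dots,2k\}$. Solve
\begin{equation}\label{eq:cvx}
\min_{(m,f)\in\hat V_0}\ f(x)+\sum_{i<S_j}f(X_{j,i}),\qquad j=1,\dots,b,
\end{equation}
breaking ties after sorting by marks. Let $(\hat m,\tilde f)$ be the narrowest of the $b$ solutions at $x$, and apply Step 3.

\medskip
Each program \eqref{eq:cvx} has UTOPIA's constraints and an objective of the same form, so it is convex when $\cM$ and $\cF$ are.

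\begin{remark}[Conventions]
As is implicit in \cite{FGM}, we assume that the optimization problems have solutions. Precisely, for each finite list of covariates, the sum of $f$ over the list attains its minimum on $\hat V$ and on $\hat V_0$ when these are nonempty. Both problems in \eqref{eq:star} reduce to finitely many of this type. We also assume that all selections and suprema are measurable. Finite families satisfy both conventions.
\end{remark}

\begin{remark}[Other measures of size]
The width proofs use only that $f$ is nonnegative. Replacing $f$ by $2\sqrt f$ in the objectives and in $\OPT$ gives Theorem \ref{thm:main} for average length.
\end{remark}

\section{Statistical Properties}\label{sec:theory}

\subsection{Preliminaries}

Unless stated otherwise, $c$ and $C$ are positive absolute constants. We use four measures of complexity.
\begin{itemize}
\item The \emph{VC dimension of $\cH$} is that of the sets $\{g_h<0\}$. It is at most the subgraph dimension $\mathrm{VC}(\cG)$ in \eqref{eq:old2}.
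\item $\cR_n(\cG)=\E\sup_{g\in\cG}n^{-1}\sum_{i\le n}\varepsilon_ig(Z_i)$, for an i.i.d.\ sample and independent random signs $\varepsilon_i$.
\item $H(\delta)$ is the supremum, over lists of $2N$ points, of the logarithm of the number of sup-norm balls of radius $\delta$ needed to cover the restriction of $\cG$ to the list.
\item $\cF$ \emph{$\eta$-shatters} $x_1,\dots,x_d$ if there are levels $c_i$ such that, for all signs $\varepsilon_i$, some $f\in\cF$ has $\varepsilon_i(f(x_i)-c_i)\ge\eta$ for every $i$.
\end{itemize}
For $1\le d\le n$ put
\begin{equation}\label{eq:gamma}
\gamma=\frac1n\Big(d\log\frac{e}{\alpha\vee(d/n)}+t\Big).
\end{equation}

\subsection{Width and coverage of Algorithm 1}

\begin{theorem}\label{thm:main}
For every $\cH$, $P$, $\alpha\in[0,1)$ and $t\ge1$, Algorithm 1 satisfies
\begin{equation}\label{eq:width}
\Wid(\hat f)\le\OPT(\alpha)
\end{equation}
with probability at least $1-7e^{-t}$. Each of the following also holds with probability at least $1-7e^{-t}$.
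\begin{itemize}
\item[(a)] If $\cH$ has VC dimension at most $d$, then $\Miss(\hat f)\le\alpha+C(\sqrt{\alpha\gamma}+\gamma)$.
\item[(b)] For any fixed $\delta>0$, $\Miss(\hat f+\delta)\le\alpha+C\big(\cR_n(\cG)/\delta+\sqrt{t/n}\big)$.
\end{itemize}
\end{theorem}

At $\alpha=0$, inequality \eqref{eq:width} is \eqref{eq:old1} with both error terms deleted. Part (a) squares the VC bound in \eqref{eq:old2}, up to a logarithm, and part (b) retains the other bound.

\begin{remark}[Nominal coverage]
The loss can be moved into the benchmark. Let $C'$ be a large constant and suppose $\alpha\ge4C'^2\gamma$. Run the algorithm at $\alpha'=\alpha-C'\sqrt{\alpha\gamma}\ge\alpha/2$, which at most doubles $\gamma$. Then $\Miss\le\alpha$ and $\Wid\le\OPT(\alpha')$ with probability at least $1-14e^{-t}$.
\end{remark}

\subsection{Non-VC classes}

In Theorem \ref{thm:main}(b), as in \eqref{eq:old2}, the enlargement $\delta$ is not counted in the width. We now count it. Fix a unit of width $w_0>0$, let $u_j=2H(2^{-j}w_0)+t+j$, and define
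\begin{equation}\label{eq:Gamma}
\Gamma=\min_{J\ge0}\bigg\{2^{-J}+\sum_{j=0}^J\bigg(\sqrt{\frac{(\alpha\wedge2^{-j})\,u_j}{n}}+\frac{u_j}n\bigg)\bigg\}.
\end{equation}
Suppose $\Gamma<\infty$ and let $J$ attain the minimum. Put $\delta_j=2^{-j}w_0$, $\epsilon_j=2u_j/N$, $\theta_j=1\wedge\sqrt{2^j\epsilon_j}$ and $\cJ=\{1\le j\le J:2^{-j}\le\alpha\}$. At each test point draw
\begin{equation}\label{eq:D}
D=4\delta_J+\sum_{j\in\cJ}8\delta_j\zeta_j,\qquad\zeta_j\sim\text{Bernoulli}(\theta_j)\text{ independently}.
\end{equation}
Using one more independent coin, set $\hat f^+=\hat f+D$ with probability $w_0/(w_0+\E D)$, and $\hat f^+=0$ otherwise.

\begin{theorem}\label{thm:nonvc}
For every $P$, with probability at least $1-14e^{-t}$,
\[
\Wid(\hat f^+)\le\OPT(\alpha)\vee w_0\qquad\text{and}\qquad\Miss(\hat f^+)\le\alpha+C\Gamma .
\]
In particular there is no excess width if $f\ge w_0$ for all $(m,f)\in\cH$.
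\end{theorem}

The important feature of \eqref{eq:Gamma} is the factor $\alpha\wedge2^{-j}$. One would expect it if the residuals had a bounded density, since a layer of thickness $2^{-j}$ just outside the band would then have mass $O(2^{-j})$. Here no density is assumed. A layer with more mass is harder to estimate, but covering it occasionally gains enough to cancel the estimation error.

\subsection{Guarantees for the convex version}

\begin{theorem}\label{thm:convex}
Let $\alpha=0$. Theorems \ref{thm:main} and \ref{thm:nonvc} hold for Algorithm 2, with the same width bounds and with $C$ replaced by $C(t+\log n)^2$ in the coverage bounds.
\end{theorem}

\subsection{Lower bounds}

A \emph{procedure} is any rule, possibly randomized in training and at the test point, that outputs a band $\hat m\pm\hat f^{1/2}$. It may know $\cH$, $\alpha$ and $t$, and its output need not lie in $\cH$.

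\begin{theorem}\label{thm:lower}
Let $t\ge1$.
\begin{itemize}
\item[(a)] For each $d\ge1$ there is a family of VC dimension $d$ with the following property. If $n\ge d$ and $\alpha\vee\gamma\le1/8$, then for every procedure there is a $P$ under which, with probability at least $\frac14e^{-t/2}$,
\[
\Wid>\OPT(\alpha)+c\sqrt\gamma\qquad\text{or}\qquad\Miss>\alpha+c(\sqrt{\alpha\gamma}+\gamma).
\]
The functions in this family take values in $\{0,1\}$.
\item[(b)] Let $\cH=\{0\}\times\cF$, where $\cF$ is any convex class with values in $[0,B]$ that $\eta$-shatters $d\ge2$ points. Let $\alpha\le1/4$. For every procedure with $\hat m=0$ there is a $P$ under which, with probability at least $\frac14e^{-t/2}$,
\[
\Wid>\OPT(\alpha)\qquad\text{or}\qquad\Miss>\alpha+c\min\bigg\{\frac\eta B,\ \sqrt{\Big(\alpha\wedge\frac\eta B\Big)\frac dn}+\frac dn\bigg\}.
\]
\end{itemize}
\end{theorem}

For $t\ge9$ we have $\frac14e^{-t/2}>14e^{-t}$. Hence part (a) shows that Theorem \ref{thm:main}(a) is optimal up to constants. It stays optimal even if competitors are allowed an excess width $c\sqrt\gamma$. The logarithm in \eqref{eq:gamma} is therefore unavoidable, unlike in classification, where it can be removed \cite{MQZ}.

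The next result shows why our band leaves the class and why it uses a seed.

\begin{proposition}\label{prop:need}
Let $\eta=1/(16\sqrt n)$.
\begin{itemize}
\item[(a)] Let $\alpha<1/2$. There is a cone $\cF$ generated by two $\{0,1\}$-valued functions such that every procedure returning a member of $\cH=\{0\}\times\cF$ has, for some $P$ and with probability at least $1/4$, either $\Wid\ge\OPT(\alpha)+\eta$ or $\Miss\ge1/2$.
\item[(b)] Let $0<\alpha\le1/8$. There is a family of two bands such that every procedure without randomization at the test point has, for some $P$ and with probability at least $1/4$, either $\Wid\ge\OPT(\alpha)+\eta$ or $\Miss\ge2\alpha$.
\end{itemize}
\end{proposition}

Part (a) applies to UTOPIA both before and after its rescaling step.

\section{Applications}\label{sec:app}

\subsection{Aggregating finitely many bands}

Let $\cM$ be the linear span of $m_1,\dots,m_L$, and let $\cF$ be the cone generated by nonnegative functions $f_1,\dots,f_K$. These functions need not be bounded.

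\begin{corollary}\label{cor:agg}
For $\cH=\cM\times\cF$ and $n\ge10(K+L)$, Theorem \ref{thm:main}(a) applies with $d=10(K+L)$. At $\alpha=0$, Algorithm 2 solves $O(t+\log n)$ convex quadratically constrained programs per test point. With probability at least $1-14e^{-t}$ it has
\[
\Wid\le\OPT(0),\qquad\Miss\le C(t+\log n)^2\,\frac{(K+L)\log n+t}{n}.
\]
\end{corollary}

With a known center the programs are linear. For comparison, the bounds in \cite[Section 4.1]{FGM} have order $\sqrt{K/n}$ for the excess width and $\sqrt{(K+L^2)/n}$ for the miscoverage.

\subsection{Nonparametric classes}

Let $\cH=\{0\}\times\cF$ and fix $t\ge9$. Let $\varepsilon_n^*(\alpha)$ be the infimum of those $\varepsilon$ for which some procedure with $\hat m=0$ achieves $\Wid\le\OPT(\alpha)$ and $\Miss\le\alpha+\varepsilon$ with probability at least $1-14e^{-t}$, for every $P$. In this subsection constants may depend on $\cF$ and $t$, but not on $n$ or $\alpha\in[0,1/4]$.

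\begin{corollary}\label{cor:all}
Let $\cF$ be convex with values in $[w_0,B]$, and suppose it shatters two points at some positive scale. Then
\[
c\,\frac{\Gamma\wedge1}{\log^3n}\le\varepsilon_n^*(\alpha)\le C(\Gamma\wedge1).
\]
\end{corollary}

For H\"older classes the logarithms disappear, except at one critical exponent.

\begin{corollary}\label{cor:holder}
Let $\cF$ consist of the functions $[0,1]^p\to[1,2]$ whose H\"older norm of order $\sigma$ is at most $3$, and put $q=p/\sigma$. For large $n$,
\[
\varepsilon_n^*(\alpha)\asymp\begin{cases}n^{-1/(1+q)}+\sqrt{\alpha^{1-q}/n},&q<1,\\ n^{-1/(1+q)},&q>1.\end{cases}
\]
For $q=1$ it lies between $cn^{-1/2}$ and $Cn^{-1/2}\log n$. The upper bounds also hold when the center ranges over a H\"older ball of order $\sigma$ and $\mathcal Y$ is bounded.
\end{corollary}

The exponent $1/(1+q)=\sigma/(\sigma+p)$ is familiar from the estimation of support boundaries under density assumptions \cite{KT}. Here it holds for all distributions, whether or not the class is well specified. In contrast, with the usual bound $\cR_n(\cG)\lesssim n^{-\min\{1/2,1/q\}}$ for $q\ne2$, the sum of $\delta$ and the miscoverage bound in \eqref{eq:old2} has order $n^{-\min\{1/4,1/(2q)\}}$ at best.

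\section{Conclusion and future research}

A learned band need not be wider than the best band in its class. The whole cost of learning can be placed in the coverage, and we have determined that cost for VC classes and, up to logarithms, for convex classes bounded above and away from zero.

Some limitations remain. The guarantees are conditional on the training data but averaged over the test point, and the band is degenerate on a small fraction of test points. We make no claim of efficient computation for $\alpha>0$. For $\alpha=0$ we do not know whether convex programming can avoid the extra factor in Theorem \ref{thm:convex}. Finally, Theorem \ref{thm:lower}(a) concerns the worst VC family. Whether its logarithm is needed for the aggregation cone is open.

\begin{thebibliography}{99}\small
\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
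\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44, 1997.
\bibitem{AB} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{AO} P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning} 66, 2007.
\bibitem{Bai} Y. Bai, S. Mei, H. Wang, Y. Zhou and C. Xiong. Efficient and differentiable conformal prediction with general function classes. \emph{ICLR}, 2022.
\bibitem{Bar} P. Bartlett. The sample complexity of pattern classification with neural networks. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{BZ} O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. \emph{Information and Inference} 10, 2021.
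\bibitem{CG} M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{Chen} H. Chen, Z. Huang, H. Lam, H. Qian and H. Zhang. Learning prediction intervals for regression: generalization and calibration. \emph{AISTATS}, 2021.
\bibitem{DKY} S. Dughmi, Y. Kalayci and G. York. Is transductive learning equivalent to PAC learning? \emph{ALT}, 2025.
\bibitem{FGM} J. Fan, J. Ge and D. Mukherjee. UTOPIA: Universally trainable optimal prediction intervals aggregation. arXiv:2306.16549, 2023.
\bibitem{Fei} U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{Gao} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. \emph{ICML}, 2025.
\bibitem{GMF} J. Ge, D. Mukherjee and J. Fan. Optimal aggregation of prediction intervals under unsupervised domain shift. \emph{NeurIPS}, 2024.
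\bibitem{KT} A. Korostelev and A. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem{LBH} B. Le Bars and P. Humbert. On volume minimization in conformal regression. arXiv:2502.09985, 2025.
\bibitem{LLS} Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{LZB} R. Liang, W. Zhu and R. F. Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066, 2024.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{LM} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 2021.
\bibitem{LZ} Z.-Q. Luo and S. Zhang. On extensions of the Frank--Wolfe theorems. \emph{Comput. Optim. Appl.} 13, 1999.
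\bibitem{MQZ} M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{SN} C. Scott and R. Nowak. Learning minimum volume sets. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{YK} Y. Yang and A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. \emph{J. Amer. Statist. Assoc.}, 2024.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

We repeatedly use the following consequences of \eqref{eq:par}:
\[
t/N\le\kappa\le\rho\le\alpha\vee\kappa,\qquad\theta\le1,\qquad\theta\alpha\le\rho,\qquad\bar\alpha\kappa\le\rho^2 .
\]

\subsection{Three lemmas}

The first lemma is a version, for signed losses, of the argument in \cite{ACSZ}.

\begin{lemma}\label{lem:loo}
Let $\omega_1,\dots,\omega_{2k}$ be i.i.d. For $k<s\le2k$ let $\xi_s=\phi_s(\omega_1,\dots,\omega_{s-1};\omega_s)\in[-1,1]$, where $\phi_s$ is symmetric in its first $s-1$ arguments. Let $\phi_{s,i}$ be its value after $\omega_i$ and $\omega_s$ are exchanged. For $0<\lambda\le1/2$ and $u>0$, with probability at least $1-2e^{-u}$,
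\[
\frac1k\sum_{s=k+1}^{2k}\E[\xi_s\mid\omega_1,\dots,\omega_{s-1}]\le\frac1k\sum_{s=k+1}^{2k}L_s+\frac{2u}{\lambda k},\qquad L_s=\frac1s\sum_{i\le s}\big(\phi_{s,i}+4\lambda|\phi_{s,i}|\big).
\]
\end{lemma}

\begin{proof}
Let $\mu_s$ be the conditional mean on the left and let $\chi_s=\xi_s+\lambda|\xi_s|$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$ and $\xi_s^2\le|\xi_s|$,
\[
\E[e^{-\lambda\chi_s}\mid\omega_1,\dots,\omega_{s-1}]\le1-\lambda\mu_s\le e^{-\lambda\mu_s}.
\]
Iterating and using Markov's inequality gives $\sum\mu_s\le\sum\chi_s+u/\lambda$ with probability at least $1-e^{-u}$.

Next let $\cS_s$ be generated by the multiset $\{\omega_1,\dots,\omega_s\}$ and by $\omega_{s+1},\dots,\omega_{2k}$. These $\sigma$-fields decrease with $s$. By exchangeability, $L_s=\E[\xi_s+4\lambda|\xi_s|\mid\cS_s]$. Since $e^v\le1+v+v^2$ for $v\le1$ and $\chi_s^2\le\frac94|\xi_s|$, we have $\E[e^{\lambda\chi_s}\mid\cS_s]\le e^{\lambda L_s}$. For $s'>s$, both $\chi_{s'}$ and $L_{s'}$ are $\cS_s$-measurable. Conditioning successively on $\cS_{k+1},\dots,\cS_{2k}$ gives $\E\exp\{\lambda\sum(\chi_s-L_s)\}\le1$. Hence $\sum\chi_s\le\sum L_s+u/\lambda$ with probability at least $1-e^{-u}$.
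\end{proof}

\begin{lemma}\label{lem:star}
Let $a,a'$ be as in \eqref{eq:star} and put $v_i=(1-\theta)a_i+\theta(a_i\wedge a'_i)$. For every candidate vector $w$,
\[
\sum_i\Big(v_i-w_i+\frac\theta3|v_i-w_i|\Big)\le0 .
\]
\end{lemma}

\begin{proof}
Let $A_+=\sum(a_i-w_i)_+$, $A_-=\sum(w_i-a_i)_+$ and $G=\sum(a_i-a'_i)_+$. The choice of $a$ gives $A_-\ge A_+$, and the choice of $a'$ gives $G\ge A_+$. The sum in question is at most
\[
A_+-A_--\theta G+\frac\theta3(A_++A_-+\theta G)=-\Big(1-\frac\theta3\Big)(A_--A_++\theta G)+\frac{2\theta}3A_+\le\frac{2\theta}3(A_+-G)\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trim}
Suppose $3t/N\le r\le1/4$. Let $\hat p$ be the $Q$-probability that $(\tilde f,U)$ exceeds $(\hat\tau,\hat u)$ in Step 3. Each of the events $\hat p\ge r$ and $\hat p\le4r$ has probability at least $1-e^{-t}$. If $\hat p\ge r$ and
\begin{equation}\label{eq:goal}
Q(\tilde f\wedge\tau)\le W+r\tau\qquad\text{for all }\tau\ge0,
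\end{equation}
then $Q\hat f\le W$.
\end{lemma}

\begin{proof}
Given $\cD_1$ and the marked sample $\cD_2$, the law of $(\tilde f,U)$ has no atoms. So $\hat p$ is distributed as the $\lceil2Nr\rceil$-th smallest of $N$ independent uniform variables. Chernoff's bounds give $\PP(\hat p<r)\le e^{-Nr/3}$ and $\PP(\hat p>4r)\le e^{-Nr/2}$. On the trimmed event $\tilde f\ge\hat\tau$, and off it $\tilde f\le\hat\tau$. Therefore $Q\hat f=Q(\tilde f\wedge\hat\tau)-\hat p\hat\tau\le W+(r-\hat p)\hat\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: width}

We may assume $r\le1/4$ and $\OPT(\alpha)<\infty$. Fix $W>\OPT(\alpha)$ and $h^*=(m^*,f^*)$ with $P(g_{h^*}<0)\le\alpha$ and $\E f^*\le W$. It suffices to prove \eqref{eq:goal} with probability at least $1-6e^{-t}$. Lemma \ref{lem:trim} then gives $\PP(Q\hat f\le W)\ge1-7e^{-t}$, and we let $W$ decrease to $\OPT(\alpha)$.

\medskip\noindent\textbf{A bounded comparator.}
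Bernstein's inequality gives $P^{(1)}(g_{h^*}<0)\le\alpha+\sqrt{2\alpha t/N}+t/N\le\alpha+3\rho$ with probability at least $1-e^{-t}$. Condition on such a $\cD_1$, so that $h^*\in\hat V$.

Choose $\tau_*\ge0$ with $P(f^*>\tau_*)\le r\le P(f^*\ge\tau_*)$. Using the mark to split a tie, choose a set $A$ of pairs $(x,U)$ with probability exactly $r$, such that $f^*\ge\tau_*$ on $A$ and $f^*\le\tau_*$ off $A$. Then $\bar f=f^*\one_{A^c}$ satisfies
\[
0\le\bar f\le\tau_*,\qquad\E\bar f\le W-r\tau_* .
\]
Let $\mathcal E$ be the event that at most $4Nr$ marked points of $\cD_2$ lie in $A$. Chernoff's bound gives $\PP(\mathcal E)\ge1-e^{-2Nr/3}\ge1-e^{-t}$. On $\mathcal E$, the vector $w_i=\bar f(X_i,U_i)$, $i\le s$, is a candidate vector for every $s\le2N$.

\medskip\noindent\textbf{Dyadic truncation levels.}
For $0\le j\le j_1=\lceil\log_2(1/\rho)\rceil$ put $\tau_j=2^j(W\vee\tau_*)$ and $t_j=t+j\log2$. Run Step 2 on the first $s$ marked points of $\cD_2$ and set
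\[
v_i^{(j)}=(1-\theta)(a_i\wedge\tau_j)+\theta(a_i\wedge a'_i\wedge\tau_j)\le v_i .
\]
The conditional mean of $v_s^{(j)}$ given the first $s-1$ points, averaged over $N<s\le2N$, is $Q(\tilde f\wedge\tau_j)$. For each $j$ we apply Lemma \ref{lem:loo} once, with $k=N$ and $u=t_j$. Sorting by marks provides the required symmetry. The total failure probability is at most $\sum_j2e^{-t_j}\le4e^{-t}$. We work outside these failures and on $\mathcal E$.

\emph{Case 1: $2^j\le1/\bar\alpha$.} Take $\phi_{s,i}=(v_i^{(j)}-w_i)/\tau_j$ and $\lambda=\theta/12$. The map $z\mapsto z+\theta|z|/3$ is increasing, so Lemma \ref{lem:star} gives $L_s\le0$. Since $t_j\le N\kappa$,
\begin{equation}\label{eq:c1}
Q(\tilde f\wedge\tau_j)\le\E\bar f+\frac{24t_j}{\theta N}\tau_j\le W-r\tau_*+24\rho\tau_j .
\end{equation}

\emph{Case 2: $2^j>1/\bar\alpha$.} Take $\lambda=2^j\rho/24\le1/12$ and
\[
\phi_{s,i}=\frac1{\tau_j}\Big(\frac{1-4\lambda}{1+4\lambda}v_i^{(j)}-w_i\Big).
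\]
Then $\phi_{s,i}+4\lambda|\phi_{s,i}|\le(1-4\lambda)(v_i-w_i)/\tau_j$, so again $L_s\le0$. Since $(1+4\lambda)/(1-4\lambda)\le1+12\lambda\le2$,
\[
Q(\tilde f\wedge\tau_j)\le W+12\lambda W+\frac{4t_j}{\lambda N}\tau_j .
\]
Here $12\lambda W\le\rho\tau_j/2$. The function $(t+\log z)/z$ decreases for $z\ge1$, so $t_j/2^j\le\bar\alpha N\kappa\le N\rho^2$. This gives $4t_j/(\lambda N)\le96\rho$.

In both cases, $Q(\tilde f\wedge\tau_j)\le W+97\rho\tau_j$.

\medskip\noindent\textbf{All truncation levels.}
For $\tau_{j-1}\le\tau\le\tau_j$, monotonicity gives $Q(\tilde f\wedge\tau)\le W+194\rho\tau$. For $\tau>\tau_{j_1}$,
\[
Q(\tilde f\wedge\tau)\le(\tau/\tau_{j_1})\,Q(\tilde f\wedge\tau_{j_1})\le(2^{-j_1}+97\rho)\tau\le98\rho\tau .
\]
For $\tau\le\tau_0$ we have $Q(\tilde f\wedge\tau)\le W$. This is clear if $\tau_0=W$, and it follows from \eqref{eq:c1} with $j=0$ if $\tau_0=\tau_*$. As $r=200\rho$, \eqref{eq:goal} is proved.\qed

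\subsection{Proof of Theorem \ref{thm:main}: coverage}

We allow a general enlargement $D\ge0$, independent of everything else. Let $P_s$ be the empirical measure of $Z_1,\dots,Z_s$, and put
\[
\ell_h(z)=\PP_D(g_h(z)<-D),\qquad\beta_s=\sup_{h\in\hat V}P_s\ell_h,\qquad\beta=\max_{N<s\le2N}\beta_s,
\]
with $\sup\emptyset=0$. The next lemma reduces coverage to a bound on $\beta_N$.

\begin{lemma}\label{lem:cov}
Suppose $\PP(\beta_N>\alpha+\varepsilon)\le2e^{-t}$ for some $\varepsilon\ge0$. Then $\beta\le\alpha+2\varepsilon+7\rho$ with probability at least $1-4e^{-t}$. Moreover, Algorithm 1 has $\Miss(\hat f+D)\le\alpha+C(\varepsilon+\rho)$ with probability at least $1-7e^{-t}$.
\end{lemma}

\begin{proof}
Condition on $\cD_1$. Let $s^*$ be the largest $s\in(N,2N]$ with $\sqrt{\beta_s}>\sqrt{\alpha+\varepsilon}+\sqrt{2/N}$, if there is one. The event $\{s^*=s\}$ lies in the $\sigma$-field $\cS_s$ from the proof of Lemma \ref{lem:loo}. On this event choose, as a function of $\cS_s$, an $h\in\hat V$ witnessing the inequality. Given $\cS_s$, the first $N$ points are a sample without replacement from the first $s$. So $P_N\ell_h$ has mean $\mu=P_s\ell_h$ and variance at most $\mu/N$. By Chebyshev's inequality, with conditional probability at least $1/2$ we have $P_N\ell_h\ge\mu-\sqrt{2\mu/N}$. This implies $\sqrt{\beta_N}\ge\sqrt\mu-\sqrt{2/N}>\sqrt{\alpha+\varepsilon}$. Hence $s^*$ exists with unconditional probability at most $4e^{-t}$. When it does not exist,
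\[
\beta\le\big(\sqrt{\alpha+\varepsilon}+\sqrt{2/N}\big)^2\le\alpha+2\varepsilon+2\sqrt{2\alpha/N}+4/N\le\alpha+2\varepsilon+7\rho .
\]

The second claim is trivial if $r>1/4$ or $\hat V=\emptyset$. Otherwise run Step 2 on the first $s$ points. Let $\phi_{s,i}$ be the probability, over $\zeta$ and $D$, that the enlarged band selected at $X_i$ misses $Y_i$. If the two candidates are $(h,I)$ and $(h',I')$, then
\[
\phi_{s,i}\le\ell_h(Z_i)+\one\{i\in I\}+\theta\big(\ell_{h'}(Z_i)+\one\{i\in I'\}\big).
\]
The average over $i\le s$ is at most $(1+\theta)(\beta+4r)$. Lemma \ref{lem:loo} with $\lambda=\theta/4$ and $u=t$ gives, with probability at least $1-2e^{-t}$,
\[
\Miss(\tilde f+D)\le(1+\theta)^2(\beta+4r)+8\rho\le\beta+3\theta\beta+16r+8\rho .
\]
Also $\theta\beta\le\rho+(\beta-\alpha)_+$. By Lemma \ref{lem:trim}, trimming adds at most $4r$ with probability at least $1-e^{-t}$. Combining these bounds proves the claim.
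\end{proof}

\noindent\textbf{Part (a).}
We use the theorem of Li, Long and Srinivasan \cite{LLS} in the following form. There is a constant $c_0\ge1$ such that, for sets of VC dimension at most $d$ and $\epsilon,\nu\in(0,1]$ with $N\epsilon^2\nu\ge c_0(d\log(e/\nu)+t)$, with probability at least $1-e^{-t}$ every set $A$ in the class satisfies
\[
|P_NA-PA|\le\epsilon(P_NA+PA+\nu).
\]
Take $D=0$, $\nu=\alpha\vee64c_0\gamma$ and $\epsilon=\sqrt{4c_0\gamma/\nu}\le1/4$. If $\nu>1$ the bound below is trivial. Otherwise the condition holds, because $\nu\ge\alpha\vee(d/n)$ and $N\epsilon^2\nu=c_0n\gamma$. Apply the theorem to both $P^{(1)}$ and $P_N$. With probability at least $1-2e^{-t}$,
\[
\beta_N+\frac\nu2\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\Big(\alpha+3\rho+\frac\nu2\Big)\le(1+8\epsilon)\Big(\alpha+3\rho+\frac\nu2\Big).
\]
Thus $\beta_N\le\alpha+9\rho+12\epsilon\nu$, where $\epsilon\nu\le C(\sqrt{\alpha\gamma}+\gamma)$. Since $\bar\alpha\ge(\alpha\vee(d/n))/d$ and $\log d\le d-1$, we have $\kappa\le4\gamma$. So $\rho\le C(\sqrt{\alpha\gamma}+\gamma)$, and Lemma \ref{lem:cov} completes the proof.

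\medskip\noindent\textbf{Part (b).}
Take $D=\delta$; we may assume $t\le n$. The function $\psi(z)=1\wedge(-z/\delta)_+$ is $1/\delta$-Lipschitz, and $\one\{z<-\delta\}\le\psi(z)\le\one\{z<0\}$. Hence
\[
\beta_N\le\alpha+3\rho+\Big(\sup_{g\in\cG}(P_N-P^{(1)})\,\psi\circ g\Big)_+ .
\]
By symmetrization, contraction and the bounded differences inequality, the supremum is at most $2\cR_N(\cG)/\delta+\sqrt{t/N}$ with probability at least $1-e^{-t}$. Jensen's inequality in the last $n-N$ signs gives $N\cR_N\le n\cR_n$. Finally, $\rho\le\sqrt{\alpha\kappa}+\kappa\le C\sqrt{t/n}$, because $\alpha\log(1/\bar\alpha)\le1$ and $\kappa\le(t+\log N)/N$. Apply Lemma \ref{lem:cov}.\qed

\subsection{Proof of Theorem \ref{thm:nonvc}}

The proof applies the covering argument for margin bounds \cite{Bar} to a sequence of disjoint layers. Pair the $i$-th point of $\cD_1$ with $Z_i$ for $i\le N$, and condition on the unordered pairs. For each $j\le J$ fix a $\delta_j$-cover of $\cG$ on these $2N$ points, of size at most $e^{H(\delta_j)}$. Given $g=g_h$, let $g_j$ be an element of this cover within $\delta_j$ of $g$, and put $A_j=\{g_j<-3\delta_j\}$. Then
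\[
\{g<-4\delta_j\}\subseteq A_j\subseteq\{g<-2\delta_j\},\qquad\text{so}\qquad A_0\subseteq A_1\subseteq\dots\subseteq A_J\subseteq\{g<0\}.
\]
Define the layers $T_0=A_0$ and $T_j=A_j\setminus A_{j-1}$. Off $A_J$ we have $g\ge-4\delta_J$. On $T_j$ with $j\ge1$ we have $g\ge-8\delta_j$. By \eqref{eq:D}, on the $2N$ points,
\begin{equation}\label{eq:layers}
\ell_h\le\sum_{j\in\cJ}(1-\theta_j)\one_{T_j}+\sum_{j\notin\cJ}\one_{T_j},
\end{equation}
where all sums are over $0\le j\le J$.

For a fixed set $T$, the difference $P_NT-P^{(1)}T$ is conditionally a sum of independent random signs. Its squared coefficients add up to at most $(P_NT+P^{(1)}T)/N$, a quantity fixed by the conditioning. Hoeffding's inequality bounds the difference by $\{\epsilon_j(P_NT+P^{(1)}T)\}^{1/2}$ with probability at least $1-e^{-u_j}$. There are at most $e^{2H(\delta_j)}$ possible sets $T_j$. So with probability at least $1-\sum_je^{-t-j}\ge1-2e^{-t}$,
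\[
P_NT_j\le\big(\sqrt{p_j}+\sqrt{\epsilon_j}\big)^2\quad\text{for all $h$ and $j$},\qquad\text{where }p_j=P^{(1)}T_j .
\]

Let $h\in\hat V$. The layers are disjoint, so $\sum_jp_j\le\alpha+3\rho$. For $j\in\cJ$, the inequality $(1-\theta_j)(x+y)^2\le x^2+y^2/\theta_j$ gives
\[
(1-\theta_j)P_NT_j\le p_j+\epsilon_j+\sqrt{2^{-j}\epsilon_j}.
\]
For the remaining layers, the Cauchy--Schwarz inequality gives
\[
\sum_{j\notin\cJ}(P_NT_j-p_j)\le2\Big\{(\alpha+3\rho)\sum_{j\notin\cJ}\epsilon_j\Big\}^{1/2}+\sum_{j\notin\cJ}\epsilon_j\le3\rho+2\sum_{j\notin\cJ}\big(\sqrt{\alpha\epsilon_j}+\epsilon_j\big).
\]
Now $\alpha\wedge2^{-j}$ equals $2^{-j}$ on $\cJ$ and $\alpha$ off $\cJ$. Therefore \eqref{eq:layers} yields $\beta_N\le\alpha+6\rho+C\Gamma$.

We check that $\rho\le C\Gamma$. First, $\Gamma\ge2^{-J}+(t+J)/n\ge c(t+\log n)/n$, so $\kappa\le C\Gamma$. If $\alpha\le2^{-J}$, then $\rho\le\alpha\vee\kappa\le C\Gamma$. Otherwise $j=\lfloor\log_2(1/\alpha)\rfloor\le J$ satisfies $\alpha\wedge2^{-j}=\alpha$ and $N\kappa\le2u_j$, so $\sqrt{\alpha\kappa}\le C\Gamma$. Lemma \ref{lem:cov} now gives $\Miss(\hat f+D)\le\alpha+C\Gamma$ with probability at least $1-7e^{-t}$.

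The last coin adds at most
\[
\E D/w_0\le4\cdot2^{-J}+8\sum_{j\in\cJ}\sqrt{2^{-j}\epsilon_j}\le C\Gamma
\]
to the miscoverage. On the event \eqref{eq:width},
\[
\Wid(\hat f^+)\le\frac{w_0(\OPT(\alpha)+\E D)}{w_0+\E D}\le\OPT(\alpha)\vee w_0 .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:convex}}

We may assume $r\le1/4$, since otherwise the width is zero and $\Miss\le4r\le Cb^2\rho$. Then $k\ge N/(2b)\ge1$. We use Feige's inequality \cite{Fei}: if $V_1,\dots,V_s$ are independent and nonnegative with means at most $1$, then $\PP(\sum V_i<\sum\E V_i+1)\ge1/13$.

\medskip\noindent\textbf{Width.}
Assume $\OPT(0)<\infty$. Fix $W>\OPT(0)$ and $h^*$ with $P(g_{h^*}<0)=0$ and $\E f^*\le W$. Almost surely $h^*\in\hat V_0$. Let $\hat f_j$ be the value at the test point of the $j$-th solution of \eqref{eq:cvx}. Fix $\tau>0$ and put
\[
F_j=\tau\wedge\hat f_1\wedge\dots\wedge\hat f_j,\qquad\Delta_j=QF_j-W,\qquad\epsilon=4161/k .
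\]
The sequence $\Delta_j$ is nonincreasing, and $\Delta_0\le\tau$.

Condition on $\cD_1$ and the first $j-1$ blocks, and suppose $\Delta_{j-1}>\epsilon\tau$. For the analysis, attach an independent copy of $(S_1,\dots,S_{j-1})$ to each point of block $j$. Then $F=F_{j-1}$ can be evaluated at these points, using their own marks. The variables $(\tau-F+f^*)/\tau$ at these points are i.i.d.\ and nonnegative, with mean at most $1-\Delta_{j-1}/\tau$. For each $s\in(k,2k]$, Feige's inequality shows that with probability at least $1/13$ the average of $F-f^*$ over the first $s$ points is at least $\Delta_{j-1}-\tau/k$. Call such an $s$ good. The fraction of good $s$ has mean at least $1/13$, so it is at least $1/26$ with probability at least $1/26$.

Let $f$ minimize the total width over the first $s$ points. The average of $(F-f)_+$ over these points is nonnegative, and it is at least the average of $F-f^*$. Apply Lemma \ref{lem:loo}, with $\phi_{s,i}$ the value of $-(F-f)_+/\tau$ at the $i$-th point, $\lambda=1/8$ and $u=5$. Since $2e^{-5}<1/52$, with conditional probability at least $1/52$ we obtain
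\[
\Delta_{j-1}-\Delta_j=Q(F-\hat f_j)_+\ge\frac1{52}\Big(\Delta_{j-1}-\frac\tau k\Big)-\frac{80\tau}k=\frac{\Delta_{j-1}-\epsilon\tau}{52}.
\]
It follows that $\E(\Delta_b-\epsilon\tau)_+\le(1-52^{-2})^b\tau\le e^{-t}n^{-2}\tau$. By Markov's inequality and $1/n\le\epsilon$, with probability at least $1-e^{-t}/n$,
\[
Q(\tilde f\wedge\tau)\le W+2\epsilon\tau .
\]
Take a union bound over the at most $n$ levels $\tau=2^iW$, $0\le i\le\lceil\log_2n\rceil$. Between these levels, monotonicity gives the bound $W+4\epsilon\tau$. Below them the bound $W$ is trivial. Above them, the ratio $Q(\tilde f\wedge\tau)/\tau$ is nonincreasing and hence at most $1/n+2\epsilon$. Since $4\epsilon\le r$, \eqref{eq:goal} holds with probability at least $1-e^{-t}$. Apply Lemma \ref{lem:trim} and let $W$ decrease to $\OPT(0)$.

\medskip\noindent\textbf{Coverage.}
Define $\ell_h$ and $\beta$ as before, with $\alpha=0$, so that $\rho=(t+\log N)/N$. Since $\hat V_0\subseteq\hat V$, every $h\in\hat V_0$ has $\sum_{i\le2N}\ell_h(Z_i)\le2N\beta$. The average of $\ell_h$ over the first $s>k$ points of any block is therefore at most $4b\beta$. Apply Lemma \ref{lem:loo} in each block, with $\phi_{s,i}$ the loss $\ell_h$ of the minimizer at the $i$-th point, $\lambda=1/4$ and $u=t+\log b\le N\rho$. With probability at least $1-2e^{-t}$, each of the $b$ enlarged bands has miscoverage at most $8b\beta+16b\rho$. The selected band can miss only if one of these does. With Lemma \ref{lem:trim}, this gives
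\[
\Miss(\hat f+D)\le8b^2\beta+16b^2\rho+4r\le Cb^2(\beta+\rho)
\]
with probability at least $1-3e^{-t}$. In each of the three settings, the preceding proofs and the first part of Lemma \ref{lem:cov} bound $\beta+\rho$ by a constant times the stated rate, with probability at least $1-4e^{-t}$. The passage to $\hat f^+$ is unchanged.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Both parts use one testing problem. Its form, with one hidden point in each row, follows coupon-collector lower bounds for consistent classifiers \cite{AO}.

Let $X$ be uniform on $[k]\times[M]$, where $M\ge2$. For $v\in[M]^k$, call the points $(i,v_i)$ \emph{special}, and let $\one_v$ be their indicator vector. Under $P_v$, given $X=x$, a label is \emph{high}, \emph{extreme} or \emph{low} with probabilities $\pi_x$, $\pi_\infty$ and $1-\pi_x-\pi_\infty$. Here $\pi_x=M\alpha_0$ at special points and $\pi_x=M(\alpha_0+\Delta)$ elsewhere, with $\alpha_0\ge0$ and $\Delta>0$.

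\begin{lemma}\label{lem:test}
Suppose $M(\alpha_0+\Delta)+\pi_\infty\le1/2$ and $\cK:=2n\Delta^2/(\alpha_0+\Delta)\le(k\log M+t)/100$. For every estimator $z\in[0,1]^{kM}$ based on $n$ observations, there is a $v$ under which $\|z-\one_v\|_1>k/4$ with probability at least $\frac14e^{-t/2}$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence of the special label law from the non-special one is at most their $\chi^2$ divergence, which is at most $2M\Delta^2/(\alpha_0+\Delta)$. So if $P'$ is obtained from $P''$ by making $k$ more points special, then $\mathrm{KL}(P'^{\otimes n}\|P''^{\otimes n})\le\cK$. Let $E_v=\{\|z-\one_v\|_1\le k/4\}$. The events $E_v$ and $E_{v'}$ are disjoint when $v$ and $v'$ differ in more than $k/4$ rows.

Suppose $k\log M\le24t$, so that $\cK\le t/4$. Take $v,v'$ that differ in every row, and let $P'$ make both sets of points special. One of the two events, say $E_v$, has $P'$-probability at most $1/2$. Data processing gives $\cK\ge\frac12\log\{1/P_v^{\otimes n}(E_v^c)\}-\log2$. Hence $P_v^{\otimes n}(E_v^c)\ge\frac14e^{-t/2}$.

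Suppose $k\log M>24t$. By Chernoff's bound, the fraction of vectors that agree with a given one in at least $3k/4$ rows is at most $\exp\{-k\,\mathrm{kl}(3/4,1/M)\}$. The binary divergence here is at least $\frac16\log M$: it exceeds $0.13$ for $M=2$, and it exceeds $\frac34\log M-0.57$ in general. So there is a set $\mathcal V$ of at least $M^{k/6}$ vectors whose events $E_v$ are disjoint. Apply Fano's inequality, with the law that has no special points as reference. The average of $P_v^{\otimes n}(E_v)$ over $\mathcal V$ is at most $(\cK+\log2)/\log|\mathcal V|\le\frac1{16}+\frac{\log2}4<\frac12$.
\end{proof}

Write $\bar z=k^{-1}\sum_xz_x$, and let $\bar z_0$ be the same expression with the sum restricted to non-special points. Then
\begin{equation}\label{eq:l1}
\|z-\one_v\|_1/k=2\bar z_0+1-\bar z .
\end{equation}
Put $c_1=1/4800$. By considering $\alpha_0\ge\gamma'$ and $\alpha_0<\gamma'$ separately, we see that for any $\gamma'>0$,
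\begin{equation}\label{eq:kl}
\Delta\le c_1\sqrt{\gamma'(\alpha_0\vee\gamma')}\quad\Longrightarrow\quad\cK\le2c_1n\gamma' .
\end{equation}

\noindent\textbf{Part (a).}
Let the covariate space be $[d]\times\mathbb N$. For $v\in\mathbb N^d$ let $f_v$ be $0$ at the points $(i,v_i)$ and $1$ elsewhere, and let $\cH=\{(f_v,f_v)\}$. Thus the band is $\{0\}$ at special points and $[0,2]$ elsewhere. One point $(x,2)$ from each row gives a shattered set, and no two points from the same row can be shattered. So the VC dimension is $d$.

Put $\nu=\alpha\vee\gamma\le1/8$, $M=\lfloor\nu^{-1/2}\rfloor\ge2$, $k=d$, $\alpha_0=\alpha$, $\pi_\infty=0$ and $\Delta=c_1\sqrt{\gamma\nu}$. Let $Y=2$ for a high label and $Y=0$ for a low one. Then $M(\alpha+\Delta)\le(1+c_1)\sqrt\nu\le1/2$.

We claim that $n\gamma\le24(d\log M+t)$, so that Lemma \ref{lem:test} applies by \eqref{eq:kl}. Let $\Lambda$ be the logarithm in \eqref{eq:gamma}. The claim is clear if $d\Lambda\le t$. Otherwise $\nu\le2\Lambda e^{1-\Lambda}\le4e^{-\Lambda/2}$. Since $1/\nu\le(M+1)^2\le M^4$, we get $\Lambda\le2\log(4/\nu)\le12\log M$, and the claim follows.

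Under $P_v$ the band $(f_v,f_v)$ has miscoverage $\alpha$, so $\OPT(\alpha)\le1-1/M$. Let $z_x$ be the probability, over the seed, that the procedure's band at $x$ does not contain both $0$ and $2$. A band containing both has $\hat f\ge1$. Any other band misses with probability at least $\pi_x$. Therefore
\[
\Wid\ge1-\bar z/M,\qquad\Miss\ge\alpha\bar z+\Delta\bar z_0 .
\]
Suppose $\Wid\le\OPT(\alpha)+c_1\sqrt\gamma/20$ and $\Miss\le\alpha+\Delta/20$. The first inequality gives $1-\bar z\le\Delta/(20\nu)\le1/20$. The second then gives $\bar z_0\le1/10$. By \eqref{eq:l1}, $\|z-\one_v\|_1\le k/4$. Lemma \ref{lem:test} completes the proof.

\medskip\noindent\textbf{Part (b).}
Put $M=2$ and $k=\lfloor d/2\rfloor$, and identify $2k$ of the shattered points with $[k]\times[2]$. Let $c_x$ be the shattering levels and $l_x=c_x-\eta$. The restriction of $\cF$ to these points contains the cube $\prod_x[l_x,l_x+2\eta]$. Otherwise some linear functional would be strictly larger at a point of the cube than at all the shattering functions. This is impossible for the function whose signs match the coefficients of the functional. In particular $0\le l_x<l_x+2\eta\le B$.

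Take
\[
\alpha_0=\alpha\wedge\frac\eta{8B},\qquad\pi_\infty=\alpha-\alpha_0,\qquad\Delta=c_1\min\Big\{\frac\eta B,\sqrt{\frac dn\Big(\alpha_0\vee\frac dn\Big)}\Big\}.
\]
Then $2(\alpha_0+\Delta)+\pi_\infty\le1/2$. Since $d\le5k\log2$, Lemma \ref{lem:test} applies by \eqref{eq:kl}. Let $Y$ have an independent random sign, with $Y^2$ equal to $l_x$, $l_x+2\eta$ or $20B/\Delta$ for a low, high or extreme label. Let $\bar l$ be the average of the $l_x$. Some $f\in\cF$ equals $l_x$ at special points and $l_x+2\eta$ elsewhere. It has miscoverage $\alpha$, so $\OPT(\alpha)\le\bar l+\eta\le B$.

Let $z_x$ be the probability over the seed that $\hat f(x)<l_x+2\eta$, and let $p_0=Q(\hat f<l_X)$. Suppose $\Wid\le\OPT(\alpha)$. Since
\[
\Wid\ge\bar l+2\eta(1-\bar z/2)-Bp_0,
\]
we get $p_0\ge(\eta/B)(1-\bar z)_+$. By Markov's inequality, $Q(\hat f\ge20B/\Delta)\le\Delta/20$. Low labels have probability at least $1/2$ at every point. Hence
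\[
\Miss\ge\pi_\infty-\frac\Delta{20}+\alpha_0\bar z+\Delta\bar z_0+\frac{p_0}2\ge\alpha-\frac\Delta{20}+\Delta\{\bar z_0+(1-\bar z)_+\},
\]
where we used $\eta/(2B)-\alpha_0\ge\Delta$. If also $\Miss\le\alpha+\Delta/20$, then $\bar z_0+(1-\bar z)_+\le1/10$, and \eqref{eq:l1} gives $\|z-\one_v\|_1\le k/4$. Lemma \ref{lem:test} completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:need}}

In each part we give two laws $P_\pm$ that differ only at two atoms. At each of them the masses differ by $2\eta$ and are at least $1/8$. Thus $\chi^2(P_+,P_-)\le64\eta^2=1/(4n)$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. It is then enough to show that no output avoids the stated failure under both laws.

(a) Let $X$ take the values $1,2,3$ with probabilities $1/4\pm\eta$, $1/4\mp\eta$, $1/2$. Let $Y$ be a random sign at $3$ and zero elsewhere. Take $f_1=\one_{\{1,3\}}$ and $f_2=\one_{\{2,3\}}$. Under both laws $\OPT(\alpha)\le3/4-\eta$. If $f=\lambda_1f_1+\lambda_2f_2$ has miscoverage below $1/2$, then $\lambda_1+\lambda_2\ge1$. Hence $\E_+f+\E_-f\ge3/2$, and one of the two widths is at least $3/4$.

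(b) Let $X\in\{1,2\}$ and $Y\in\{0,2\}$. Give mass $\alpha$ to each of $(1,2)$ and $(2,2)$, mass $1/2-\alpha\pm\eta$ to $(1,0)$, and mass $1/2-\alpha\mp\eta$ to $(2,0)$. Each of the two bands is $[0,2]$ at one covariate and $\{0\}$ at the other. So $\OPT(\alpha)=1/2-\eta$. A non-randomized band with miscoverage below $2\alpha$ contains $[0,2]$ at some covariate. Hence $\E_+\hat f+\E_-\hat f\ge1$, and one of the two widths is at least $1/2$.\qed

\subsection{Proofs of the corollaries}

\noindent\textbf{Corollary \ref{cor:agg}.}
For fixed $(x,y)$, $g_h(x,y)$ is a polynomial of degree two in the $K+L$ coefficients. The signs of polynomials of degree $l$ in $k$ parameters form a class of VC dimension at most $2k\log_2(12l)$ \cite[Theorem 8.3]{AB}. This gives $d\le10(K+L)$. The sets $\hat V$ and $\hat V_0$ are finite unions of sets defined by finitely many convex quadratic inequalities. A linear function bounded below on such a nonempty set attains its minimum \cite{LZ}, so the optimization problems have solutions. Apply Theorems \ref{thm:main} and \ref{thm:convex}.\qed

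\medskip\noindent\textbf{Corollary \ref{cor:all}.}
The upper bound follows from Theorem \ref{thm:nonvc}. For the lower bound, choose $\eta_0\le w_0/4$ at which two points are shattered. Let $d_j\ge2$ be the largest number of points shattered at scale $2^{-j}\eta_0$. Theorem \ref{thm:lower}(b) gives, for every $j$,
\begin{equation}\label{eq:each}
\varepsilon_n^*\ge c\min\Big\{2^{-j},\sqrt{(\alpha\wedge2^{-j})d_j/n}+d_j/n\Big\}.
\end{equation}
If $d_0>n$, the right side at $j=0$ is a positive constant and we are done. Otherwise let $J\le\log_2n$ be the largest index with $d_J/n\le2^{-J}$. For $j\le J$ the second entry of the minimum is at most $2\cdot2^{-j}$, so it is at most $C\varepsilon_n^*$. Applying \eqref{eq:each} at $J+1$ gives $2^{-J}\le C\varepsilon_n^*$.

A class with values in $[0,B]$ that $(\delta/4)$-shatters at most $d\ge1$ points has sup-norm entropy at radius $\delta\le B$ at most $Cd\log^2(enB/\delta)$ on any $n$ points \cite{ABCH}, \cite[Theorem 12.8]{AB}. The classes $\cG$ and $\cF$ have the same entropy here. So $u_j\le Cd_j\log^2n$ for $j\le J$. Using this $J$ in \eqref{eq:Gamma} gives $\Gamma\le C\varepsilon_n^*\log^3n$.\qed

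\medskip\noindent\textbf{Corollary \ref{cor:holder}.}
A H\"older ball has sup-norm entropy at most $C\delta^{-q}$ \cite[Theorem 2.7.1]{VW}. If $\mathcal Y$ is bounded, then $g_h$ is Lipschitz in $(m,f)$ for the sup-norm, so $H(\delta)\le C\delta^{-q}$ also with an unknown center. Take $w_0=1$ and $2^{-J}\asymp n^{-1/(1+q)}$. Then $u_j\le C2^{jq}$ and $\sum_{j\le J}u_j/n\le C2^{-J}$. It remains to bound
\[
n^{-1/2}\sum_{j\le J}\sqrt{(\alpha\wedge2^{-j})2^{jq}} .
\]
For $q>1$ this is at most $Cn^{-1/2}2^{J(q-1)/2}\le C2^{-J}$. For $q=1$ it is at most $(J+1)n^{-1/2}$. For $q<1$ the terms decrease geometrically on both sides of $2^{-j}=\alpha$, so it is at most $C\sqrt{\alpha^{1-q}/n}$. Theorem \ref{thm:nonvc} gives the upper bounds.

For small $\eta$, add to the constant $3/2$ disjoint smooth bumps of height $\pm\eta$ and radius $C\eta^{1/\sigma}$. This shows that $\cF$ $\eta$-shatters at least $2\vee c\eta^{-q}$ points. Theorem \ref{thm:lower}(b) with $\eta\asymp n^{-1/(1+q)}$ gives $\varepsilon_n^*\ge cn^{-1/(1+q)}$. If $q<1$ and $\alpha\ge n^{-1/(1+q)}$, taking $\eta$ to be a small multiple of $\alpha$ gives $\varepsilon_n^*\ge c\sqrt{\alpha^{1-q}/n}$. For smaller $\alpha$, the quantity $\sqrt{\alpha^{1-q}/n}$ is at most $n^{-1/(1+q)}$.\qed

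\end{document}
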